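# A Short Proof of the Linear Convergence of Three Methods of Feasible Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short proof of three rate of convergence theorems of Pironneau and Polak. The setting is a twice continuously differentiable convex program with a unique solution and a strictly feasible point, solved with exact line searches. The two Pironneau–Polak methods converge linearly if the Hessian of the cost is positive definite near the solution. The Zoutendijk procedure 1 does so under Pironneau and Polak's vertex-type condition. The proof compares each iterate with a point on one fixed ray, never dualizes the direction finding problems, and shows that the costs converge Q-linearly. For the Zoutendijk procedure it gives the original constant. For the other two methods the printed constants are false in general, as we show by examples, and we prove corrected ones.

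## 1. INTRODUCTION

The speed of a method of feasible directions [15] depends on the subproblem that selects the direction. The Topkis–Veinott version [14] of Zoutendijk's procedure 2, for instance, can be sublinear on well-behaved convex problems [7]. Pironneau and Polak [8] proved linear convergence for three other choices: Zoutendijk's procedure 1, called Z1 below, and two methods of their own, PP1 and PP2. These are Theorems 3.24, 4.1 and 4.3 of [8].*

The proofs in [8] work with the multipliers of the subproblems. They use the minimax theorem, closed set-valued maps, extraction of subsequences and Wolfe duality, and they group the iterations into blocks. The central estimate for PP1 and PP2 is imported from [7], and convergence itself from [9, 15]. Chaney [3, 4] later treated methods of this type under second order sufficiency conditions, which cover nonconvex problems as well. Polak and He [11] simplified the analysis of a phase I–phase II relative of PP1, which has no ε-active set; see also [10, §2.6]. Rates for other related methods are given by Allwright [1] and by Li and Milz [5].

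This paper proves all three theorems, convergence included, from two observations.

* There is a fixed ray from the solution along which all the constraints gain slack at a known price in cost. A step toward this ray is a good trial direction in each subproblem. This replaces the analysis of the subproblem multipliers.
* Each reduction of the threshold ε certifies a bound on the cost error. Since the cost decreases, the bound still holds at later iterations. This replaces the blocks, and turns the R-linear estimates for Z1 and PP2 into Q-linear ones.

Several ingredients are old. Moving toward a strictly feasible point is a classical device (see [12]). Testing a regularized subproblem along a segment is familiar from the analysis of gradient methods (see [6]). Our step length estimate is essentially the one in [8]. The contribution is the comparison argument that joins them.

The constants printed in [8] for PP1 and PP2 need correction. Section 4 says exactly how, and the Appendix shows that corrections are unavoidable.

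\* Item numbers refer to the 1971 memorandum. We have not compared its constants with those of the journal version.

## 2. PRELIMINARIES

Consider the problem

**2.1** $\qquad \min\{f^0(z)\mid z\in C\},\qquad C=\{z\in\mathbb R^n\mid f^j(z)\le 0,\ j=1,\dots,m\}.$

**2.2 Assumptions.**

(i) Problem (2.1) has a unique solution $\hat z$.

(ii) The functions $f^0,\dots,f^m$ are convex and twice continuously differentiable.

(iii) At some point, $f^1,\dots,f^m$ are all negative.

(iv) For some $\ell>0$, we have $\nabla^2f^0\succeq \ell I$ on a ball $B$ centered at $\hat z$.

We assume (i)–(iii) throughout. Part (iv) is needed only in Section 4.

Let $S$ be a compact convex neighborhood of the origin. Put $W=\max_{h\in S}\|h\|$, and choose $r>0$ so that $S$ contains the closed ball of radius $r$ about the origin. For $z\in C$ and $\varepsilon\in[0,\infty]$, let $I(z,\varepsilon)=\{j\ge1\mid f^j(z)\ge-\varepsilon\}$. The two direction finding problems are

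**2.3 Z** $\qquad\displaystyle -\theta(z,\varepsilon)=\min_{h\in S}\ \max_{j\in I(z,\varepsilon)\cup\{0\}}\langle\nabla f^j(z),h\rangle,$

**2.3 PP** $\qquad\displaystyle -\theta(z,\varepsilon)=\min_{h\in\mathbb R^n}\Big[\tfrac12\|h\|^2+\max\big\{\langle\nabla f^0(z),h\rangle;\ f^j(z)+\langle\nabla f^j(z),h\rangle,\ j\in I(z,\varepsilon)\big\}\Big].$

Thus $\theta\ge 0$ is the quantity $-h^0$ of [8].

**2.4 Algorithm.** Method Z1 uses (2.3 Z) with $q=1$. Method PP2 uses (2.3 PP) with $q=2$. Method PP1 uses (2.3 PP), with $\varepsilon=\infty$ everywhere and Step 2 omitted.

*Step 0.* Choose $z_0\in C$, $\varepsilon>0$ and $\beta\in(0,1)$. Set $i=0$.

*Step 1.* Stop if $\theta(z_i,0)=0$ (for PP1, if $\theta(z_i,\infty)=0$).

*Step 2.* While $\theta(z_i,\varepsilon)<\varepsilon^q$, replace $\varepsilon$ by $\beta\varepsilon$.

*Step 3.* Set $\varepsilon_i=\varepsilon$ and $\theta_i=\theta(z_i,\varepsilon_i)$. Let $h_i$ be a minimizer in (2.3).

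*Step 4.* Let $z_{i+1}$ minimize $f^0$ over the feasible points $z_i+\mu h_i$, $\mu\ge0$. Increase $i$ by one and return to Step 1.

We consider an infinite sequence $\{z_i\}$ generated by (2.4), so that $\theta_i>0$ for all $i$. Write
$$\Delta(z)=f^0(z)-f^0(\hat z),\qquad \Delta_i=\Delta(z_i),\qquad C_i=\{z\in C\mid\Delta(z)\le\Delta_i\}.$$
The sets $C_i$ are convex and nested. They are compact because the solution set is nonempty and bounded [13, Corollary 8.7.1]. Let $D_i$ be the diameter of $C_i$. Define

**2.5** $\qquad L=\max\{1,\ \max_{j\ge0}\|\nabla f^j(\hat z)\|\},\qquad \tilde M=\max_{j\ge0}\|\nabla^2f^j(\hat z)\|,\qquad M=\max\{1,\tilde M\}.$

Define $L_i$ and $M_i$ like $L$ and $M$, but with the norms maximized over $C_i$.

Finally, consider the Fritz John multipliers at $\hat z$. These are the vectors $u=(u^0,\dots,u^m)\ge0$ with $\sum u^j=1$ and $\sum u^j\nabla f^j(\hat z)=0$, such that $u^j=0$ for each inactive constraint. They form a nonempty compact set. Let

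**2.6** $\qquad\bar\lambda=\min u^0$ over this set.

Then $\bar\lambda>0$. Indeed, if $u^0=0$, the convex function $\sum_{j\ge1}u^jf^j$ would have its minimum value $0$ at $\hat z$, contrary to (iii).

**2.7 Lemma.** *Let $0<\lambda<\bar\lambda$. There are $d\in\mathbb R^n$ and $\bar s>0$ such that the points $y_s=\hat z+sd$, $0\le s\le\bar s$, satisfy*

**2.8** $\qquad \Delta(y_s)\le(1-\lambda)s,\qquad f^j(y_s)\le-\lambda s\quad(j=1,\dots,m).$

*Proof.* By Carver's theorem of the alternative [2], a finite system $\langle a_j,d\rangle<b_j$ is solvable unless some convex combination has $\sum u^ja_j=0$ and $\sum u^jb_j\le0$. Apply this to
$$\langle\nabla f^0(\hat z),d\rangle<1-\lambda,\qquad\langle\nabla f^j(\hat z),d\rangle<-\lambda\quad(j\in I(\hat z,0)).$$
Here $\sum u^ja_j=0$ makes $u$ a Fritz John multiplier, and then $\sum u^jb_j=u^0-\lambda>0$. So a solution $d$ exists. For small $s$, (2.8) follows by differentiability for the cost and the active constraints, and by continuity for the others. ∎

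From now on, $\lambda\in(0,\bar\lambda)$ is arbitrary but fixed, and $y_s$ is as in (2.7).

**2.9 Lemma.** *Suppose that $z\in C$, $v\in\mathbb R^n$ and $s>0$ satisfy*

**2.10** $\qquad\langle\nabla f^0(z),v\rangle\le-\lambda s,\qquad f^j(z)+\langle\nabla f^j(z),v\rangle\le-\lambda s\quad(j=1,\dots,m).$

*Then, for every $\varepsilon$,*

**2.11** $\qquad\lambda s\le\varepsilon+\|v\|\,\theta(z,\varepsilon)/r\qquad$ *for (2.3 Z),*

**2.12** $\qquad\theta(z,\varepsilon)\ge t\lambda s-\tfrac12t^2\|v\|^2,\quad 0\le t\le1,\qquad$ *for (2.3 PP).*

*Condition (2.10) holds with $v=y_s-z$ whenever $0<s\le\min\{\bar s,\Delta(z)\}$.*

*Proof.* In (2.3 Z), try $h=rv/\|v\|$, and use $-f^j(z)\le\varepsilon$ for $j\in I(z,\varepsilon)$. In (2.3 PP), try $h=tv$, and use $f^j(z)\le tf^j(z)$ for $j\ge1$. The last assertion follows from (2.8) and the convexity inequalities $f^j(z)+\langle\nabla f^j(z),y_s-z\rangle\le f^j(y_s)$, $j=0,\dots,m$. ∎

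In particular, if $z\ne\hat z$, then $\theta(z,\varepsilon)$ is bounded away from zero for small $\varepsilon$, and for all $\varepsilon$ in (2.3 PP). So the algorithm can stop only at $\hat z$, and the loop in Step 2 is finite at every other point.

**2.13 Lemma.** *For Z1,*

**2.14** $\qquad\displaystyle\Delta_i-\Delta_{i+1}\ge\tau_i\big(\theta_i-\tfrac12\tau_iM_iW^2\big),\qquad \tau_i=\min\Big\{1,\ \frac{\theta_i}{M_iW^2},\ \frac{\varepsilon_i}{L_iW}\Big\}.$

*For PP1 and PP2,*

**2.15** $\qquad\displaystyle\Delta_i-\Delta_{i+1}\ge\tau_i\theta_i,\qquad\tau_i=\min\Big\{\frac1{M_i},\ \frac{\varepsilon_i}{L_i\sqrt{2\theta_i}}\Big\}.$

*Proof.* Let $-g$ be the value of the inner maximum in (2.3) at $h_i$. For Z1, $g=\theta_i$. For PP1 and PP2, $g=\theta_i+\frac12\|h_i\|^2$. In that case the objective of the subproblem is 1-strongly convex and vanishes at $0$, so $\|h_i\|^2\le2\theta_i$. In all cases, therefore,
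$$\tau_i\le1,\qquad\tau_iM_i\|h_i\|^2\le g,\qquad\tau_iL_i\|h_i\|\le\varepsilon_i.$$

Let $\mu$ be the largest number in $[0,\tau_i]$ for which $z=z_i+\mu h_i$ lies in $C_i$. Then $\mu>0$, because the cost and the constraints active at $z_i$ have negative derivatives along $h_i$. By Taylor's formula on $[z_i,z]\subset C_i$, the numbers $f^0(z)-f^0(z_i)$ and $f^j(z)$, $j\in I(z_i,\varepsilon_i)$, are at most
$$-\mu g+\tfrac12\mu^2M_i\|h_i\|^2<0.$$
The remaining constraints satisfy $f^j(z)<-\varepsilon_i+\mu L_i\|h_i\|\le0$.

All the inequalities defining $C_i$ are thus strict at $z$, which forces $\mu=\tau_i$. Since $f^0(z_{i+1})\le f^0(z)$, the displayed bound gives (2.14) and (2.15). ∎

**2.16 Lemma.** *For all three methods, $\Delta_i\to0$ and $D_i\to0$. Hence $z_i\to\hat z$, $L_i\to L$ and $M_i\to M$. For Z1 and PP2, moreover, $\varepsilon_i\to0$, and for large $i$ there are indices $k=k(i)\le i$, tending to infinity, with*

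**2.17** $\qquad\theta(z_k,\varepsilon_i/\beta)<(\varepsilon_i/\beta)^q.$

*Proof.* By (2.13), $\frac12\tau_i\theta_i\le\Delta_i-\Delta_{i+1}\to0$. Since $L_i\le L_0$ and $M_i\le M_0$, it follows that $\min\{\theta_i,\varepsilon_i\}\to0$. For PP1 this says $\theta_i\to0$. For Z1 and PP2 we have $\theta_i\ge\varepsilon_i^q$, so $\varepsilon_i\to0$. Then (2.17) holds with $k$ the last iteration, up to and including $i$, at which $\varepsilon$ was reduced.

Thus $\theta(z_k,\varepsilon)\to0$ along indices $k\to\infty$, where $\varepsilon=\infty$ for PP1 and $\varepsilon=\varepsilon_i/\beta\to0$ otherwise. Apply (2.9) at $z_k$ with $s=\min\{\bar s,\Delta_k\}$. By (2.8), $y_s\in C_k$, so $\|v\|\le D_k\le D_0$. Now (2.11) gives $s\to0$. So does (2.12), because $t>0$ is arbitrary. As $\Delta_i$ is decreasing, $\Delta_i\to0$, and the nested compact sets $C_i$ shrink to $\{\hat z\}$. ∎

## 3. THE ZOUTENDIJK PROCEDURE 1

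For $I\subset\{1,\dots,m\}$, let
$$G_I(z)=\operatorname{co}\{\nabla f^j(z)\mid j\in I\cup\{0\}\},\qquad\eta_I(z)=\min_{h\in S}\max_{j\in I\cup\{0\}}\langle\nabla f^j(z),h\rangle.$$
Each $\eta_I$ is continuous. By separation, $\eta_I(z)<0$ if and only if $0\notin G_I(z)$. The vertex-type condition of [8] is the following.

**3.1 Assumption.** For every $I$ with $0\in G_I(\hat z)$, we have $0\in G_I(z)$ for all $z\in C$ near $\hat z$.

**3.2 Theorem.** *Suppose that (2.2)(i)–(iii) and (3.1) hold, and let $\{z_i\}$ be an infinite sequence generated by Z1. Then $\eta=\max\{\eta_I(\hat z)\mid0\notin G_I(\hat z)\}$ is negative, and*

**3.3** $\qquad\displaystyle\limsup_{i\to\infty}\frac{\Delta_{i+1}}{\Delta_i}\le1-\frac{\beta\bar\lambda|\eta|}{LW}.$

*Proof.* Let $I=I(z_i,\varepsilon_i)$. Since $\eta_I(z_i)=-\theta_i<0$, we have $0\notin G_I(z_i)$. For large $i$, (3.1) then gives $0\notin G_I(\hat z)$, so $\eta_I(\hat z)\le\eta<0$. There are finitely many sets $I$, so $\liminf\theta_i\ge|\eta|$. As $\varepsilon_i\to0$, the step in (2.14) is eventually $\tau_i=\varepsilon_i/(L_iW)$, and it tends to zero. Hence
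$$\Delta_i-\Delta_{i+1}\ge\frac{|\eta|-o(1)}{LW}\,\varepsilon_i.$$

Next apply (2.11) at $z_k$, $k=k(i)$, with $s=\Delta_k$ and $\varepsilon=\varepsilon_i/\beta$. By (2.17),
$$\lambda\Delta_i\le\lambda\Delta_k\le\frac{\varepsilon_i}{\beta}\Big(1+\frac{D_k}{r}\Big)=\frac{\varepsilon_i}{\beta}\,(1+o(1)).$$
Combine the two estimates and let $\lambda\uparrow\bar\lambda$. ∎

Given $\alpha\in(0,1)$, (3.3) shows that from some index $i(\alpha)$ on, every iteration multiplies $\Delta_i$ by at most $1-\alpha^4\beta\bar\lambda|\eta|/(LW)$. Iterating gives Theorem 3.24 of [8], with the same constant.

## 4. THE PIRONNEAU–POLAK METHODS

We now assume (2.2)(iv) as well. It allows us to go farther along the ray, just far enough to pay for the quadratic term in (2.12). Put
$$\kappa(\lambda)=\lambda\min\{1,\ell\lambda\},\qquad\kappa=\kappa(\bar\lambda).$$

**4.1 Lemma.** *For all $z\in C$ in some neighborhood of $\hat z$, and all $\varepsilon\in[0,\infty]$, problem (2.3 PP) satisfies $\theta(z,\varepsilon)\ge\kappa(\lambda)\Delta(z)$.*

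*Proof.* Decrease $\bar s$ so that $y_{\bar s}\in B$ and $\frac\ell2\|y_{\bar s}-\hat z\|^2<\bar s$. Let $z\in C\cap B$, $z\ne\hat z$, be close to $\hat z$. The equation
$$s=\Delta(z)+\tfrac\ell2\|y_s-z\|^2$$
has a root in $(0,\bar s)$, since the right side is the larger at $s=0$ and the smaller at $s=\bar s$. For this root put $v=y_s-z$. By (iv) and (2.8),
$$\langle\nabla f^0(z),v\rangle\le\Delta(y_s)-\Delta(z)-\tfrac\ell2\|v\|^2\le(1-\lambda)s-s=-\lambda s.$$
The other inequalities in (2.10) follow from convexity and (2.8), as before. With $t=\min\{1,\ell\lambda\}$, (2.12) gives
$$\theta(z,\varepsilon)\ge t\lambda\Delta(z)+\tfrac t2(\ell\lambda-t)\|v\|^2\ge\kappa(\lambda)\Delta(z).\qquad∎$$

**4.2 Theorem.** *Suppose that (2.2)(i)–(iv) hold, and let $\{z_i\}$ be an infinite sequence generated by PP1 or PP2. Then*

**4.3** $\qquad\displaystyle\limsup_{i\to\infty}\frac{\Delta_{i+1}}{\Delta_i}\le1-\frac\kappa M\qquad$ *for PP1,*

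**4.4** $\qquad\displaystyle\limsup_{i\to\infty}\frac{\Delta_{i+1}}{\Delta_i}\le1-\kappa\min\Big\{\frac1M,\ \frac{\beta}{\sqrt2\,L}\Big\}\qquad$ *for PP2.*

*In both cases $z_i\to\hat z$ R-linearly.*

*Proof.* For large $i$, (4.1) gives $\theta_i\ge\kappa(\lambda)\Delta_i$. For PP2, (2.17) and (4.1) also give
$$(\varepsilon_i/\beta)^2>\kappa(\lambda)\Delta_k\ge\kappa(\lambda)\Delta_i.$$
Insert these bounds into (2.15), which reads
$$\Delta_i-\Delta_{i+1}\ge\min\Big\{\frac{\theta_i}{M_i},\ \frac{\varepsilon_i\sqrt{\theta_i}}{\sqrt2\,L_i}\Big\}.$$
The second term is infinite for PP1. Divide by $\Delta_i$, let $i\to\infty$, and then let $\lambda\uparrow\bar\lambda$. This proves (4.3) and (4.4).

Finally, $\langle\nabla f^0(\hat z),z_i-\hat z\rangle\ge0$ by optimality. Hence (iv) gives $\frac\ell2\|z_i-\hat z\|^2\le\Delta_i$ for large $i$. ∎

It remains to compare these constants with those of [8]. Suppose that $\ell\bar\lambda\le1$, which can always be arranged by decreasing $\ell$. Then $\kappa=\ell\bar\lambda^2$. Let $\alpha\in(0,1)$ be arbitrary.

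For PP1, the factor printed in [8, (4.2)] is $1-\alpha\ell\bar\lambda^2/\tilde M$. When $\tilde M\ge1$, this is exactly (4.3). The printed bound can fail if either $\ell\bar\lambda\le1$ or $\tilde M\ge1$ is dropped (Examples A.2 and A.3).

For PP2, the factor printed in [8, (4.4)] is $1-\alpha\ell\bar\lambda^2/(\beta L')$, where $L'\ge\max\{L,M\}$. This is false for every $\beta$ (Example A.1). The proof in [8] actually ends, at its (4.24), with the factor $1-\alpha^3\beta\ell\bar\lambda^2/(2L')$. Our (4.4) gives that factor at every sufficiently late step, with $\sqrt2$ in place of $2$. Here too, the condition $\ell\bar\lambda\le1$ cannot be dropped (Example A.2).

## 5. CONCLUSION

The three theorems have a common source. Trying the direction $y_s-z$ shows that the value of the subproblem controls the cost error. A rejected threshold therefore controls the error as well, and keeps the step from being too short. The extra hypotheses enter once each. Assumption (3.1) keeps $\theta_i$ away from zero for Z1, and (2.2)(iv) absorbs the quadratic term for PP1 and PP2. The line search enters only through $z_{i+1}\in C$ and $f^0(z_{i+1})\le f^0(z_i+\tau_ih_i)$, so the results hold for any step rule with these two properties.

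## APPENDIX. THE PRINTED CONSTANTS

Nothing here is used in the proofs above. We write $z=(x,y)$, and a subscript $+$ marks the next iterate. When one constraint is present in (2.3 PP), the minimizer is
$$h=-u\nabla f^0(z)-(1-u)\nabla f^1(z)$$
for some $u\in[0,1]$. Each term of the maximum that has positive weight attains the maximum.

**A.1 Example.** Let $m=0$ and $f^0=\frac12(x^2+Ky^2)$, with $1<K<1/\beta$. Then $\bar\lambda=\ell=1$ and $L'=K$. Method PP2 is steepest descent, which does not terminate from $(1,1)$. But the factor $1-\alpha/(\beta K)$ of [8, (4.4)] is negative for $\alpha$ near $1$.

**A.2 Example.** Let $f^0=\frac c2\|z\|^2$ and $f^1=-y$, with $c>1$. Then $\bar\lambda=1$ and $\ell=\tilde M=L'=c$. So [8, (4.2)] would give $\Delta_{i+1}/\Delta_i\to0$.

Consider small $z$ with $\sigma=y/(\sqrt c\,|x|)\in[\frac12,2]$. We have $\|h\|^2\le2\theta\le c^2\|z\|^2$, so $1-u=O(\|z\|)$. Also $u\ne1$, because at $h=-cz$ the constraint term is the larger. The two terms are therefore equal, which gives
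$$h=-(cx,y)+O(\|z\|^2).$$
The minimizer of $f^0$ on the line has $\mu=(1+\sigma^2)/(c+\sigma^2)+O(\|z\|)$. This is bounded away from $1$ from below, so the minimizer is feasible. It is orthogonal to $h$, and hence
$$\sigma_+=\frac1\sigma+O(\|z\|),\qquad\frac{\Delta_+}{\Delta}=\frac{(c-1)^2\sigma^2}{(1+c\sigma^2)(c+\sigma^2)}+O(\|z\|).$$
Start with $\sigma_0=1$ and $z_0$ small. By induction, $\|z_i\|$ decreases geometrically and $\log\sigma_i=O(\|z_0\|)$. Thus every ratio $\Delta_{i+1}/\Delta_i$ equals $\big(\frac{c-1}{c+1}\big)^2+O(\|z_0\|)$, contrary to [8, (4.2)].

Now let $c\ge4/\beta^2$, and take $\|z_0\|$ small and below the initial threshold. By (4.1) with $\lambda=\frac12$, every reduced threshold of PP2 satisfies $\varepsilon_i\ge\beta\sqrt{\Delta_i/2}\ge\|z_i\|$. So the constraint is never omitted, and PP2 generates the same sequence. For large $c$, this contradicts the factor $1-\alpha^3\beta/2$ of [8, (4.24)].

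**A.3 Example.** Let
$$f^0=y+\tfrac c2\|z\|^2,\qquad f^1=\tfrac b2x^2-y,\qquad b=2c-2c^2,$$
with $c>0$ small and fixed. Then $\bar\lambda=\frac12$, $\ell=c$ and $\tilde M=b$. The factor in [8, (4.2)] is less than $1-\alpha/8$.

Put $a=(b+c)/2$, $p=a^2x^2$ and $w=-f^1(z)$. Let $x\to0$ with $w=O(x^2)$. Since $h$ is continuous in $z$ and vanishes at $\hat z=0$, we have $u\to\frac12$. Thus $h_x=-ax+o(x)$, and equating the two terms of the maximum gives $h_y=O(x^2)$. Up to errors $o(x^2)$ in the coefficients, $\Delta=w+ax^2$ and
$$f^0(z+\mu h)-f^0(z)=-\mu\big(p+\tfrac w2\big)+\tfrac c2\mu^2p,\qquad f^1(z+\mu h)=-w+\mu\big(\tfrac w2-p\big)+\tfrac b2\mu^2p.$$

From a boundary point ($w=0$), the step is $\mu\sim1/c$. It gives $x_+\sim-(\frac12-c)x$ and $w_+\sim p$, so $w_+=(4+O(c))p_+$. The next step is stopped by the constraint at $\mu=4+O(c)$. It lowers the cost by $(12+O(c))p_+$, whereas $\Delta_+\ge p_+/a$.

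We are then back on the boundary with a smaller nonzero $|x|$, and the pattern repeats. So PP1, started on the boundary near $0$, has $\Delta_{i+1}/\Delta_i=1-O(c)$ at every second step. For small $c$, this contradicts [8, (4.2)].
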